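# THE MEMORY COST OF ONLINE INFERENCE WITH NONSMOOTH SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged stochastic gradient methods, with or without momentum, recover the batch influence function at a fixed regular distribution. We ask what it costs to match the batch estimator for all distributions at once. For convex losses in fixed dimension $d$, we determine the memory needed to solve the sample estimating equation in one pass with residual $\varepsilon/\sqrt n$. It is $\varepsilon^{-2(d-1)}$ bits up to polylogarithmic factors, for $\varepsilon$ down to a small negative power of $n$. The upper bound holds for every randomly ordered data set satisfying a moment bound, with no smoothness, curvature or trajectory condition. The lower bound already holds for independent observations. Dimension also has a statistical cost. In some regular convex models the batch estimator attains its sandwich standard error, while every one-pass algorithm with $S$ bits errs by order $\{d/\log(Sd)\}^{1/2}$ standard errors. For quantile regression, the upper bound yields one-pass confidence regions that need no density and converge to the Wald ellipsoid in regular models.

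## 1 INTRODUCTION

Online inference promises the conclusions of a batch analysis without storing the sample. Polyak–Ruppert averaging delivers this asymptotically (Polyak & Juditsky, 1992). Anonymous (2026) shows that the promise survives momentum, more general stable filters and discontinuous scores: all these recursions have the batch influence function. That result fixes one distribution and assumes a nonsingular population Jacobian, quadratic-mean continuity of the score and a well-behaved trajectory. We ask whether any one-pass method can dispense with these conditions, and how large its state must be.

The batch estimator has a defining property that needs no regularity: it solves the sample estimating equation. Sampling moves that equation by order $n^{-1/2}$, so a residual $\varepsilon/\sqrt n$ with $\varepsilon\to0$ expresses first-order equivalence for every distribution. Achieving it in one pass is difficult. Almost all scores must be accounted for at the final estimate, which is unknown when they arrive. Discontinuous scores at two nearby points can be nearly independent.

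First, we determine the memory required. In fixed dimension it is $\varepsilon^{-2(d-1)}$ bits, up to polylogarithmic factors. Thus polylogarithmic memory gives first-order equivalence uniformly over convex problems. For $d\ge2$, improving on $n^{-1/2}$ by any power of $n$ requires polynomial memory. With high probability, our algorithm returns exactly a statistic that does not depend on the observation order.

Second, we show that exponential dependence on dimension reflects a real loss of information. There are regular convex models in which the batch estimator equals its linear expansion with high probability, but every $S$-bit algorithm loses a factor of order $d/\log(Sd)$ in squared error. No choice of filter, preconditioner or stepsize avoids this loss.

Third, we construct one-pass confidence regions for linear quantile regression. Their asymptotic coverage is uniform over all conditional response distributions with a linear quantile. In regular models they agree with the batch Wald ellipsoid to first order, without estimating a Jacobian.

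### 1.1 Related work

Frostig et al. (2015) compete with the empirical risk minimizer in one pass under smoothness and strong convexity. Davis et al. (2024) establish asymptotic optimality for nonsmooth problems with an active manifold. Online quantile inference is developed by Chen et al. (2019), Lee et al. (2025) and Wei et al. (2026) under regularity conditions on the response distribution. Foster et al. (2019) and Areces et al. (2026) seek small population gradients or subgradients. Our target is the sample equation, at an accuracy finer than its sampling error.

The closest distribution-free results concern medians. McGregor & Valiant (2012) obtain rank error $n^{1/3+o(1)}$ from a randomly ordered stream using a constant number of words. Guha & McGregor (2009) show that a polynomial improvement requires polynomial memory. We cross the $\sqrt n$ barrier for general convex losses in every fixed dimension, and show that dimension one is exceptional. The memory lower bounds of Sharan et al. (2019) for regression and Marsden et al. (2022) for convex optimization concern subquadratic memory. Ours apply far beyond any polynomial in $d$.

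Several tools are borrowed. Recursive regularization is due to Allen-Zhu (2018), and minimization from inexact values is classical (Nemirovski & Yudin, 1983). Random rounding makes adaptive calculations reproducible (Saks & Zhou, 1999; Impagliazzo et al., 2022). Control of a convex remainder through its nonnegativity is standard in M-estimation (Hjort & Pollard, 1993). The lower bounds draw on indexing (Guha & McGregor, 2009), hide-and-seek problems (Shamir, 2014) and pointer chasing (Nisan & Wigderson, 1993).

Section 2 describes the method, Section 3 states the results, and Appendix A proves them.

## 2 METHODOLOGY

Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, with diameter at most $R>0$. The loss $\ell(\cdot,z)$ is convex and $b(z)$-Lipschitz on $\mathbb R^d$, and a score is any of its subgradients. Given $z_1,\dots,z_n$, write $f_i=\ell(\cdot,z_i)$, $b_i=b(z_i)$ and $F_n=n^{-1}\sum_i f_i$.

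A point is a *$(\lambda,\delta)$-solution* if it lies within distance $\delta$ of some $x\in\Theta$ satisfying
$$
\operatorname{dist}\{0,\ \partial F_n(x)+N_\Theta(x)\}\le\lambda, \tag{1}
$$
where $N_\Theta$ is the normal cone. Equivalently, $x$ minimizes $F_n-\langle v,\cdot\rangle$ over $\Theta$ for some $\|v\|\le\lambda$. For a median, $n\lambda$ measures rank error. The resolution $\delta$ allows finite precision and can be any negative power of $n$. A small objective gap $\Delta$ is a much weaker guarantee, since it ensures (1) only at distance $\Delta/\lambda$.

An *$S$-bit algorithm* knows $n$, $\ell$ and $\Theta$. It reads each observation once and keeps one of $2^S$ states between observations. Computation with the current observation and the time index is unrestricted. Its random seed is counted in our upper bound and is free in our lower bounds.

**Tuning constants.** Rescale the loss so that $n^{-1}\sum_i b_i^p\le1$ for some $p>2$. For $\varepsilon\in(0,1]$ and an integer $L\ge\max(2,\log_2n)$, set
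$$
\begin{gathered}
\lambda=\frac{\varepsilon}{\sqrt n},\quad J=8(11L)^d,\quad T=3JL,\quad \Gamma=5TL,\quad
\mu=\frac{\lambda}{2L},\quad h=\frac{\mu}{8J},\quad \eta=\frac h\Gamma,\\
m=\Big\lfloor\frac{\eta^2n^2}{512T\Gamma^2}\Big\rfloor,\quad
\sigma=\frac\Gamma{\sqrt m},\quad H=4\Gamma\sigma,\quad
\kappa=\frac{\eta}{10T\sigma},\quad \zeta=\frac{\kappa^2}2 .
\end{gathered}\tag{2}
$$
Up to powers of $L$, the block length $m$ is $\varepsilon^2n$, the fine mesh $h$ is $\varepsilon/\sqrt n$, the coarse mesh $H$ is $1/(\varepsilon\sqrt n)$, and $\kappa$ is $\varepsilon^2$. Let $P$ denote averaging over all observations, and $P_B$ averaging over a block $B$. Ties are resolved by fixed rules throughout.

**A reference calculation.** We first define a batch procedure that the online algorithm will reproduce. Fix $c_0\in\Theta$. At stage $k=0,\dots,L-1$, put
$$
r_k=2^{-k}R,\qquad \Theta_k=\{y\in\Theta:\|y-c_k\|\le r_k\},
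$$
$$
Q_k(y)=\sum_{j=0}^k\frac{\mu}{2r_j}\|y-c_j\|^2,\qquad \Psi_k=F_n+Q_k .
$$
A query at this stage is a pair $y,y'\in\Theta_k$. If it is the $t$th query overall, its feature and direction are
$$
\psi_t(i)=\frac{f_i(y)-f_i(y')}{r_k},\qquad u_t=\frac{y-y'}{r_k}.
$$
Thus $|\psi_t(i)|\le2b_i$ and $\|u_t\|\le2$.

The seed consists of independent $U_1,\dots,U_T$, uniform on $\{0,1/n,\dots,(n-1)/n\}$. A *coarse* query is answered by rounding $P\psi_t$ to the nearest point of $H(\mathbb Z+U_t)$. A *fine* query uses $h(\mathbb Z+U_t)$. Since $Q_k$ is known, the answer estimates $\Psi_k(y)-\Psi_k(y')$ within $Hr_k/2$ or $hr_k/2$, respectively.

Each stage runs the search of Lemma A.1 twice on $\Theta_k$.

1. The first run uses coarse estimates of $\Psi_k(y)-\Psi_k(c_k)$ and returns $y_k$.
2. At each requested $y$, the second run obtains a coarse estimate of $\Psi_k(y)-\Psi_k(y_k)$. If this is at most $2JHr_k$, it is replaced by a fine estimate. This run returns $c_{k+1}$.

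The result is $\theta^\circ=c_L$. It uses at most $T$ queries and depends only on the seed and the unordered sample.

**From queries to a short list of guesses.** Fine queries occur only where the objective is nearly flat. Convexity then forces their features to be nearly linear in $u_t$, with the same coefficients at every stage (Lemma A.2). Consequently, one unknown vector in $\mathbb R^d$ accounts for all the errors made in estimating them from short blocks, and we can guess that vector. While the directions stay near a hyperplane, one coordinate of the guess is irrelevant. Once they no longer do, guessing is unnecessary. This explains the exponent $d-1$.

**One-pass implementation.** Divide the stream into initial blocks $B_1,\dots,B_T$, a middle block $M$, and final blocks $B'_1,\dots,B'_T$. All except $M$ have length $m$. Write $\widehat P_B$ for a block average whose terms are rounded to multiples of $\sigma\zeta$. Let $\mathcal W$ be a $2T\kappa\sigma$-net of the sphere $\{\|w\|=2T\sigma\}$, with $|\mathcal W|\le C_d\kappa^{-(d-1)}$.

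*Initial blocks.* Run one copy of the reference procedure for each $w\in\mathcal W$, all with the same seed. During $B_t$, a copy averages its own features $\psi_1,\dots,\psi_t$. If query $t$ is coarse, the copy answers it by rounding $\widehat P_{B_t}\psi_t$. If it is fine, let $I$ index the copy's earlier fine queries, and choose $w_t\in\mathbb R^d$ to minimize
$$
\max\Big\{\kappa\|w_t\|,\ \max_{j\in I}\big|\hat s_j-\widehat P_{B_t}\psi_j-\langle w_t,u_j\rangle\big|\Big\}. \tag{3}
$$
Set $\hat s_t=\widehat P_{B_t}\psi_t+\langle w_t,u_t\rangle$, and answer by rounding $\hat s_t-\langle w,u_t\rangle$.

*Middle block.* Average over $M$ the feature of every query posed by any copy. Then restart the reference procedure. Answer each query by rounding $\widehat P_M\psi_t$, until the procedure ends or poses a query that was not stored.

*Final blocks.* Let $I$ index the fine queries just answered from $M$. Answer each remaining query $t$ using $B'_t$. For a coarse query, round $\widehat P_{B'_t}\psi_t$. For a fine query, write $u_t=\sum_{j\in I}\alpha_ju_j$ with $\sum_j|\alpha_j|\le2/\kappa$, and round
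$$
\widehat P_{B'_t}\psi_t+\sum_{j\in I}\alpha_j(\widehat P_M-\widehat P_{B'_t})\psi_j. \tag{4}
$$
If no such coefficients exist, return $c_0$. Otherwise return the output of the completed procedure.

## 3 THEORETICAL RESULTS

### 3.1 The memory needed to solve the sample equation

The upper bound places a single condition on the data.

**Assumption 3.1.** *For known $p>2$ and $\bar b>0$, the sample satisfies $n^{-1}\sum_i b(z_i)^p\le\bar b^p$.*

**Theorem 3.2.** *There is $C=C(d)$ with the following property. Let $a=(p-2)/(2p-2)$, let $L\ge\max(2,\log_2n)$ be an integer, and suppose*
$$
L^Cn^{-a/9}\le\varepsilon\le1. \tag{5}
$$
*For every sample satisfying Assumption 3.1 and every seed, $\theta^\circ$ is a $(\bar b\varepsilon/\sqrt n,\,2^{-L}R)$-solution. The algorithm of Section 2 uses at most*
$$
L^C\varepsilon^{-2(d-1)}
$$
*bits. If the sample arrives in uniformly random order, it returns $\theta^\circ$ with probability at least $1-1/L$.*

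Conditioning on the unordered sample covers independent and identically distributed observations. Their law may change with $n$. Atoms, flat objectives, singular Jacobians and active constraints are all permitted. Taking $\varepsilon=1/\log n$ and $L$ of order $\log n$ gives residual $o(n^{-1/2})$ with polylogarithmic memory.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\Theta=[-1,1]^d$ and $n^{-1/2}\le\varepsilon\le c/d$. For some $4$-Lipschitz convex loss, any $S$-bit algorithm that returns an $(\varepsilon/\sqrt n,n^{-3})$-solution with probability at least $0.99$ under every i.i.d. law satisfies*
$$
S\ge\Big(\frac{c}{d\varepsilon}\Big)^{2(d-1)}.
$$
*With observations of only $O(d\log n)$ bits, the bound holds with its right side replaced by $\min[\{c/(d\varepsilon)\}^{2(d-1)},\,c\varepsilon\sqrt n]$.*

For bounded scores, $p$ can be arbitrarily large. Hence, for fixed $d\ge2$ and $0<u<1/18$, the worst-case memory needed for residual $n^{-1/2-u}$ at resolution $n^{-3}$ is
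$$
n^{2u(d-1)+o(1)}.
$$
The exponent is the same for independent data and for random order.

### 3.2 A loss of statistical efficiency

An algorithm might fail to reproduce the batch solution and still estimate the population parameter equally well. The next result shows that limited memory also costs statistical accuracy. Write $\theta_\star$ for the population minimizer, $\hat\theta_n$ for the batch minimizer, and $G$ for the score. Let $\mathrm A$ be the population Jacobian and $\Sigma=\mathrm A^{-1}\operatorname{Var}\{G(\theta_\star,Z)\}\mathrm A^{-1}$.

**Theorem 3.4.** *Let $k\ge5$, $S\ge1$ and $D\ge8\log_2(100k^2\sqrt S)$ be integers. Put $d=kD$ and let $n\ge d2^D$. There are a convex loss with $\|G\|_\infty\le4$ and a finite family of laws on $2d$-bit observations, depending on $n$, such that:*

*(a) Under every law, each sample loss is quadratic near $\theta_\star$, with the same positive definite Hessian $\mathrm A$. With probability at least $1-2d\exp(-k/550)$,*
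$$
\hat\theta_n-\theta_\star=-\mathrm A^{-1}\frac1n\sum_{i=1}^nG(\theta_\star,Z_i).
$$

*(b) For every $S$-bit estimator $\tilde\theta$, some law in the family gives*
$$
\mathbb P\Big\{|\tilde\theta_d-\theta_{\star,d}|\ge\sqrt{k/50}\,\sqrt{\Sigma_{dd}/n}\Big\}\ge0.49 .
$$

With the smallest admissible $D$, the factor $k$ is at least of order $d/\log(Sd)$. For example, memory $2^{\sqrt d}$ still leaves an error of order $d^{1/4}$ standard errors in a prespecified coordinate. In the same models, the batch Wald interval for that coordinate has coverage error $O\{d\exp(-k/550)+\sqrt{2^D/n}\}$, by the Berry–Esseen theorem.

Each law satisfies the local score assumptions of Anonymous (2026), and a filtered recursion in finite precision is an $S$-bit algorithm. Pointwise equivalence with the batch estimator therefore cannot be made uniform by designing a better filter of moderate size.

### 3.3 Quantile inference without a density

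Let $(X_i,Y_i)$ be i.i.d., with $\mathbb E\|X\|^p<\infty$ for some $p>2$ and $\mathrm Q=\mathbb E(XX^{\mathsf T})$ positive definite. Fix $\tau,\gamma\in(0,1)$. Suppose that $X^{\mathsf T}\theta_\star$ is a conditional $\tau$-quantile of $Y$, for some $\theta_\star\in\Theta$. Let $\ell$ be the check loss.

Let $\mathcal S_n$ consist of the points of $(\log n)^{-1}\mathbb Z^d$ with norm at most $\log n$. For each $s\in\mathcal S_n$, apply Theorem 3.2 to $\ell(\theta,z)-\langle s,\theta\rangle/\sqrt n$, with
$$
\bar b=\log n,\qquad \varepsilon=(\log n)^{-2},\qquad L=\lceil(\log n)^{2d+1}\rceil .
$$
Call the outputs $\theta_s$. In the same pass, compute $\mathrm Q_n=n^{-1}\sum_iX_iX_i^{\mathsf T}$ to accuracy $1/n$. Put $q_n(u)=\{\chi^2_{d,1-\gamma}\tau(1-\tau)u^{\mathsf T}\mathrm Q_nu\}^{1/2}$, and report
$$
\mathcal C_n=\Big\{\theta\in\Theta:\ \langle s,\theta-\theta_s\rangle\le q_n(\theta-\theta_s)+\frac{\|\theta-\theta_s\|}{\log n}+\frac1n\ \text{ for all }s\in\mathcal S_n\Big\}. \tag{6}
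$$
If $\mathrm Q_n$ is not positive definite, report $\Theta$. The construction uses polylogarithmic memory.

**Theorem 3.5.** *Fix $d$, $\Theta$ and the law of $X$. Then*
$$
\liminf_{n\to\infty}\ \inf\ \mathbb P(\theta_\star\in\mathcal C_n)\ge1-\gamma,
$$
*where the infimum is over $\theta_\star\in\Theta$ and all conditional laws of $Y$ with $\tau$-quantile $X^{\mathsf T}\theta_\star$.*

*Suppose further that the law is fixed, $\theta_\star$ is interior, $\mathbb P(Y=X^{\mathsf T}\theta_\star)=0$, and the population score has a positive definite derivative $\mathrm A$ at $\theta_\star$. Then $\sqrt n(\mathcal C_n-\hat\theta_n)$ converges in probability, in Hausdorff distance, to $\{u:u^{\mathsf T}\Sigma^{-1}u\le\chi^2_{d,1-\gamma}\}$.*

Coverage uses the Bernoulli pivot that underlies the batch procedure of Chernozhukov et al. (2009). Theorem 3.2 makes that pivot usable after the observations have been discarded.

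## 4 CONCLUDING REMARKS

For convex losses, memory can replace the regularity conditions of online inference. In fixed dimension, residual $\varepsilon/\sqrt n$ costs $\varepsilon^{-2(d-1)}$ bits up to logarithms. When dimension grows, no method with polynomial memory is uniformly as efficient as the batch estimator.

The algorithm is a theoretical construction with large logarithmic factors. The lower bounds use purpose-built, badly conditioned losses. The exact exponent for the check loss, the range of $\varepsilon$ below (5), and estimating equations that do not arise from a convex loss remain open.

## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Anonymous. Online inference with momentum and nonsmooth scores. Submission to ICLR 2027, 2026.

F. Areces, J. Duchi, and M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

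X. Chen, W. Liu, and Y. Zhang. Quantile regression under memory constraint. *Annals of Statistics*, 47, 2019.

V. Chernozhukov, C. Hansen, and M. Jansson. Finite sample inference for quantile regression models. *Journal of Econometrics*, 152, 2009.

D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52, 2024.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing*, 38, 2009.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

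R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Fast inference for quantile regression with tens of millions of observations. *Journal of Econometrics*, 249, 2025.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

A. McGregor and P. Valiant. The shifting sands algorithm. *SODA*, 2012.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58, 1999.

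O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Z. Wei, J. Li, L. Wang, and W. B. Wu. Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869, 2026.

## A THEORETICAL SUPPLEMENT

Sections A.1 and A.2 use the constants in (2), with $\bar b=1$. Later subsections have their own local notation.

### A.1 Properties of the reference calculation

For some $C'=C'(d)$, the definitions give $L^{-C'}\varepsilon^2\le\kappa\le1$ and $JH\le L^{C'}/(\varepsilon\sqrt n)$ whenever $m\ge1$. For sufficiently large $C$, condition (5) implies
$$
\begin{gathered}
1\le m\le\frac n{4T},\qquad \Gamma\le n,\qquad h\le\lambda\le H,\qquad \frac4h+J\le2^L,\\
20(JH)^a\le\zeta,\qquad \sigma\zeta\ge\frac1n .
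\end{gathered}\tag{7}
$$
The bound on $(JH)^a$ follows from $a<1/2$ and $n^{a/2}\ge(L^C/\varepsilon)^{9/2}$.

**Lemma A.1.** *For every nonempty compact convex $K\subset\mathbb R^d$, there is a deterministic search that requests values at no more than $J$ points of $K$, returns a point of $K$, and has the following property. Let $\phi$ be continuous and convex on $K$, with minimum $\phi_*$. Let $\varrho>0$ satisfy $\max_K\phi-\phi_*+J\varrho\le2^L\varrho$. Suppose that, for some constant $c$, every value reported at a point $y$ is within*
$$
\varrho+\{\phi(y)-\phi_*\}/J
$$
*of $\phi(y)+c$. Then the returned point has value at most $\phi_*+J\varrho$.*

*Proof.* The search only compares reports. We may therefore work with $f=\phi-\phi_*+J\varrho>0$, and assume that reports are within a factor $\exp(\pm\gamma_0)$ of $f$, where $\gamma_0=2/J$. Put $\gamma_j=(11L)^j\gamma_0$.

Consider a nonempty slice of $K$ with $j$ free coordinates. We construct a routine that makes $(3L+2)^j$ requests and returns a point with its report. Both the value and the report will be within a factor $\exp(\pm\gamma_j)$ of the minimum on the slice. The case $j=0$ is immediate.

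With $j+1$ free coordinates, let $g(t)$ be the minimum when the first of them equals $t$. This is a convex function on an interval. The previous routine evaluates it within a factor $\exp(\pm\gamma)$, where $\gamma=\gamma_j\le1/44$. Evaluate the three quartiles of the current interval, and keep the interval of half the length centered at the smallest report. Do this $L$ times. Finally, evaluate both endpoints and return the result with the smaller report.

Suppose a halving step centered at $t_a$ discards a minimizer $t_*$ of the current interval. Let $t_b$ be the retained endpoint between them, which is also a quartile. Then $|t_*-t_b|\le2|t_b-t_a|$ and $g(t_a)\le e^{2\gamma}g(t_b)$. Convexity gives
$$
g(t_*)\ge\{1-2(e^{2\gamma}-1)\}g(t_b)\ge e^{-7\gamma}g(t_b).
$$
The final interval therefore contains a point with value at most $e^{7L\gamma}\min g$.

Move from this point toward the farther end of the original interval. By convexity, reaching an endpoint of the final interval adds at most $2^{1-L}\max f\le2\varrho\le\gamma\min g$. The last comparison costs a factor $e^{2\gamma}$, and the inner routine costs $e^\gamma$. The total factor is at most $e^{(7L+4)\gamma}\le e^{\gamma_{j+1}}$. The corresponding lower bounds are immediate.

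Finally, $(3L+2)^d\le J$ and $\gamma_d=1/4$. The returned point thus has $f\le2J\varrho$. □

**Lemma A.2.** *For every seed, $\theta^\circ$ is a $(\lambda,2^{-L}R)$-solution. Moreover, there are vectors $G_i$ with $\|G_i\|\le b_i$, not depending on the observation order, such that every fine reference query satisfies*
$$
\psi_t(i)=\langle G_i,u_t\rangle+\rho_t(i),\qquad (P\rho_t^2)^{1/2}\le\zeta. \tag{8}
$$

*Proof.* *Step 1: the regularizers.* Since $c_{j+1}\in\Theta_j$, every $y\in\Theta_k$ satisfies $\|y-c_j\|\le2r_j$ for all $j\le k$. On the convex set defined by these inequalities, $\|\nabla Q_k\|\le2\mu L=\lambda$. Thus $\Psi_k$ has oscillation at most $4r_k$ on $\Theta_k$. By (7), Lemma A.1 is available with $\varrho=Hr_k$ and with $\varrho=hr_k$.

*Step 2: one stage.* Let $x_k$ minimize $\Psi_k$ on $\Theta$, and write $\mathcal E_k(y)=\Psi_k(y)-\Psi_k(x_k)$. We show by induction that $x_k\in\Theta_k$. This holds for $k=0$. Given it at stage $k$, the first search yields $\mathcal E_k(y_k)\le JHr_k$.

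If the second search retains a coarse estimate at $y$, then $\mathcal E_k(y)\ge JHr_k$. Its error is therefore at most $\mathcal E_k(y)/J$. Otherwise the fine estimate has error at most $hr_k$, and
$$
\mathcal E_k(y)\le4JHr_k. \tag{9}
$$
Lemma A.1 gives $\mathcal E_k(c_{k+1})\le Jhr_k=\mu r_k/8$. As $\Psi_k$ is $\mu/r_k$-strongly convex, $\|c_{k+1}-x_k\|\le r_{k+1}$. Adding a quadratic centered at $c_{k+1}$ cannot move the minimizer farther from $c_{k+1}$. Hence $x_{k+1}\in\Theta_{k+1}$.

*Step 3: the residual.* Put $x=x_{L-1}$ and $v=-\nabla Q_{L-1}(x)$. Then $\|v\|\le\lambda$, the point $x$ minimizes $F_n-\langle v,\cdot\rangle$ on $\Theta$, and $\|\theta^\circ-x\|\le2^{-L}R$. This proves the first assertion. The subdifferential sum rule provides $G_i\in\partial f_i(x)$ such that $\langle PG-v,y-x\rangle\ge0$ for all $y\in\Theta$.

*Step 4: linearity of the fine features.* Let $y$ be either endpoint of a fine query at stage $k$. It satisfies (9), and $\|y-x\|\le3r_k$. The remainder
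$$
D_i(y)=f_i(y)-f_i(x)-\langle G_i,y-x\rangle
$$
lies in $[0,6b_ir_k]$. Steps 1 and 3 give
$$
PD(y)\le F_n(y)-F_n(x)+3\lambda r_k\le\mathcal E_k(y)+6\lambda r_k\le10JHr_k .
$$
Since $1/2=a+(1-a)/p$, interpolation between $L^1(P)$ and $L^p(P)$ yields
$$
\|D(y)/r_k\|_{L^2(P)}\le(10JH)^a6^{1-a}\le10(JH)^a.
$$
Now $\rho_t=\{D(y)-D(y')\}/r_k$, so (8) follows from (7). □

### A.2 Proof of Theorem 3.2

*Step 1: a good event.* The feature and mesh of reference query $t$ do not depend on $U_t$. The probability that $P\psi_t$ lies within $1/\Gamma$ mesh units of a rounding boundary is therefore at most $2/\Gamma+1/n\le3/\Gamma$. Outside an event of probability $3T/\Gamma$, every estimate within $\eta$ reproduces a fine answer, and every estimate within $4\sigma$ reproduces a coarse answer.

Condition on the seed. The reference features, the $G_i$ and the $\rho_t$ are now fixed, while each block is a uniformly random subset. For a scalar or vector function $\phi$,
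$$
\mathbb E\|(P_B-P)\phi\|^2\le\frac{n-|B|}{|B|(n-1)}P\|\phi\|^2 .
$$
The coefficient is at most $1/m$ for every block, and at most $8Tm/n^2$ for $M$. Apply Chebyshev's inequality at $\Gamma$ standard deviations to at most $9T^2$ averages. Except with probability $9T^2/\Gamma^2$, every short block $B$ and every reference query satisfy
$$
|(P_B-P)\psi_t|\le2\sigma,\qquad \|(P_B-P)G\|\le\sigma,\qquad |(P_M-P)\psi_t|\le\eta/4, \tag{10}
$$
and every fine reference query also satisfies
$$
|(P_B-P)\rho_t|\le\sigma\zeta,\qquad |(P_M-P)\rho_t|\le\sigma\zeta. \tag{11}
$$
The total failure probability is at most $3/(5L)+9/(25L^2)\le1/L$. We work on the complementary event.

Every coarse reference query is answered correctly from a short block, because $2\sigma+\sigma\zeta\le4\sigma$. Every reference query is answered correctly from $M$, because $\eta/4+\sigma\zeta\le\eta\le4\sigma$.

*Step 2: one vector accounts for the initial errors.* For a vector $z$ indexed by a set $I$ of fine reference queries, define the norm
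$$
\|z\|_*=\min_{w\in\mathbb R^d}\max\Big\{\kappa\|w\|,\ \max_{j\in I}|z_j-\langle w,u_j\rangle|\Big\}.
$$
Deleting a coordinate does not increase this norm. Neither does appending $z_t=\langle w,u_t\rangle$ for a minimizing $w$.

Apply rule (3) to the reference queries. This defines numbers $\hat s_t$ without reference to any guess. Let $\Delta^{(t)}$ have coordinates $(\widehat P_{B_t}-P)\psi_j$, for fine $j\le t$. By (8), (10) and (11),
$$
\|\Delta^{(t)}\|_*\le\max(\kappa\sigma,2\sigma\zeta)=\kappa\sigma .
$$
At a fine query, rule (3) takes the existing error vector $(\hat s_j-P\psi_j)_{j<t}$ and subtracts the restriction of $\Delta^{(t)}$. It then appends a coordinate as above and adds $\Delta^{(t)}$ back. The norm of the error grows by at most $2\kappa\sigma$. Hence there is $w_*$ such that
$$
\|w_*\|\le2T\sigma,\qquad |\hat s_t-P\psi_t-\langle w_*,u_t\rangle|\le2T\kappa\sigma\quad\text{for all fine }t. \tag{12}
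$$

*Step 3: one copy follows the reference long enough.* Call a set of directions *thin* if some unit vector $\nu$ satisfies $|\langle\nu,u\rangle|\le\kappa$ for all of them. Let $t_0$ be the length of the longest initial segment of reference queries whose fine directions are thin, and fix a corresponding $\nu$.

The line $w_*+\mathbb R\nu$ meets the sphere of radius $2T\sigma$ within distance $4T\sigma$ of $w_*$. Choose $w\in\mathcal W$ within $2T\kappa\sigma$ of an intersection point. For fine $t\le t_0$,
$$
|\langle w-w_*,u_t\rangle|\le4T\kappa\sigma+4T\kappa\sigma .
$$
Together with (12), this gives $|\hat s_t-\langle w,u_t\rangle-P\psi_t|\le10T\kappa\sigma=\eta$. By induction, copy $w$ answers the first $t_0$ reference queries correctly. It therefore also poses query $t_0+1$, if there is one.

*Step 4: completion.* By Step 1, the replay from $M$ follows the reference calculation for as long as it runs. Suppose it stops at an unstored query. By Step 3, the fine directions $(u_j)_{j\in I}$ already answered are not thin. The convex hull of $\{\pm u_j:j\in I\}$ then contains the ball of radius $\kappa$. Thus the coefficients in (4) exist.

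For a later fine reference query, (8) gives
$$
\phi:=\psi_t-\sum_j\alpha_j\psi_j=\rho_t-\sum_j\alpha_j\rho_j .
$$
With exact block averages, (4) would equal $P_M\psi_t+(P_{B'_t}-P_M)\phi$. Including the rounding of terms, its distance from $P\psi_t$ is at most
$$
\frac\eta4+2\sigma\zeta\Big(1+\frac2\kappa\Big)+\sigma\zeta\Big(1+\frac4\kappa\Big)\le\frac\eta4+\frac{11}2\kappa\sigma\le\eta .
$$
All remaining answers are therefore correct, and the output is $\theta^\circ$.

*Step 5: memory.* Store the seed and the $O(|\mathcal W|T^2)$ block sums. Each sum takes $O(\log n)$ bits, because $\sum_i|\psi_t(i)|\le2n$ in every copy and $\sigma\zeta\ge1/n$. All query points and coefficients can be recomputed from these integers. Since $|\mathcal W|\le C_d(L^{C'}\varepsilon^{-2})^{d-1}$, the stated bound follows. □

### A.3 Proof of Theorem 3.3

*Step 1: the loss.* Put $k=d-1$, $\lambda=\varepsilon/\sqrt n$, and
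$$
m=\lceil10^4\varepsilon^2n\rceil,\quad s=\frac1{50\sqrt{mk}},\quad \beta=\frac1{1600k},\quad
w=\frac{2\sqrt k\lambda}{\beta s},\quad \vartheta=\frac{\beta^2sw^2}{10\sqrt k}.
$$
Both $w$ and $k^2m/n$ are of order $k^2\varepsilon^2$. We choose $c$ so that they are sufficiently small. Also $\vartheta\ge\lambda^2$ and $\lambda\ge1/n$, so $n^{-3}\le\vartheta\lambda$.

Let $\omega(t)=t^2/2$ for $|t|\le2$ and $\omega(t)=2|t|-2$ otherwise. For a vector, sum $\omega$ over its coordinates. Let $\mathcal G=w\mathbb Z^k\cap[-1,1]^k$. An observation consists of $\xi\in\{\pm1\}^k$ and signs $(\chi_g)_{g\in\mathcal G}$. At $\theta=(x,y)\in\mathbb R^k\times\mathbb R$, its loss is
$$
\frac{(1-\beta)s\,\omega(x)-\langle\xi,x\rangle}{\sqrt k}+\vartheta\,\omega(y/\vartheta)
+\max_{g\in\mathcal G}\Big\{\frac{\beta s}{\sqrt k}\Big(\langle g,x\rangle-\frac{\|g\|^2}2\Big)-\chi_gy\Big\}.
$$
This function is convex and $4$-Lipschitz.

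*Step 2: a solution reveals one sum of signs.* Let $\hat x=\bar\xi/s$, where a bar denotes a sample mean, and let $\hat g$ be the nearest point of $\mathcal G$. Consider the event
$$
\|\hat x\|_\infty\le3/4,\qquad \|\hat x-\hat g\|_\infty\le(1-3\beta)w/2. \tag{13}
$$
For $v=(v_x,v_y)$ with $\|v\|\le\lambda$, define
$$
x=\hat g+\frac{\hat x-\hat g+\sqrt k\,v_x/s}{1-\beta},\qquad y=\vartheta(\bar\chi_{\hat g}+v_y).
$$
On (13), this point is interior to $\Theta$, with $\|x-\hat g\|_\infty\le(1-\beta)w/2$ and $|y|<2\vartheta$. For $g\ne\hat g$, we have $\|x-g\|^2-\|x-\hat g\|^2\ge\beta w^2$. In every sample loss, piece $\hat g$ therefore exceeds each other piece by at least $5\vartheta-2|y|>0$.

Near $(x,y)$, the objective $F_n$ is consequently a strictly convex quadratic, and its gradient at $(x,y)$ is $v$. This point is the unique minimizer of $F_n-\langle v,\cdot\rangle$. The last coordinate $\tilde y$ of any $(\lambda,n^{-3})$-solution thus satisfies
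$$
\Big|\frac{n\tilde y}\vartheta-\sum_{i=1}^n\chi_{i,\hat g}\Big|\le2n\lambda\le\frac{\sqrt m}{50}. \tag{14}
$$

*Step 3: the relevant sign is initially unknown.* Draw $x_*$ uniformly from $[-1/2,1/2]^k$. Given $x_*$, let all signs be independent, with $\mathbb E\xi=sx_*$ and $\mathbb E\chi_g=0$. Now modify the experiment by giving the first $m$ vectors $\xi_i$ mean zero. The chi-squared divergence of the original experiment from the modified one is at most $(1+s^2/4)^{mk}-1$. Their total variation distance is thus at most $0.01$. We work in the modified experiment.

Condition on the first $m$ observations. The coordinates of $\hat x$ are independent and lie on lattices of spacing $\Delta=2/(ns)\le\beta w$. Each success probability $(1+sx_{*,j})/2$ has density at most $2/s$. The beta integral therefore bounds every atom of a coordinate by
$$
\frac{2}{s(n-m+1)}\le\frac{\Delta n}{n-m}.
$$
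It follows that, for every $g$,
$$
\mathbb P(\hat g=g,\ \|\hat x\|_\infty\le3/4\mid Z_1,\dots,Z_m)\le\Big\{\frac{(w+\Delta)n}{n-m}\Big\}^k\le2w^k. \tag{15}
$$

Since $\mathbb E\|\hat x-(1-m/n)x_*\|^2\le2500k^2m/n$, the first condition in (13) fails with probability at most $0.01$. If only the second fails, some coordinate lies in one of at most $2/w$ intervals of length $3\beta w$. Each has probability at most $2(3\beta w+\Delta)\le8\beta w$. This contributes at most $16k\beta=0.01$. Including algorithmic failure and the modification, (13) and (14) hold together with probability at least $0.96$.

*Step 4: memory limits correlation.* Write $X_g=\sum_{i\le m}\chi_{i,g}$, and define
$$
Y=\operatorname{sign}\Big(\frac{n\tilde y}{\vartheta}-\sum_{i>m}\chi_{i,\hat g}\Big)\mathbf 1\{\|\hat x\|_\infty\le3/4\}.
$$
The index $\hat g$ is independent of the $\chi$'s. Hence $\mathbb EX_{\hat g}^2=m$ and $\mathbb EX_{\hat g}^4\le3m^2$, which imply $\mathbb E|X_{\hat g}|\ge\sqrt{m/3}$. Using (14), and Cauchy–Schwarz on the failure event,
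$$
\mathbb E(YX_{\hat g})\ge\sqrt{m/3}-\sqrt m/25-2\sqrt{0.04m}\ge0.13\sqrt m. \tag{16}
$$

Condition on the seed and $\xi_1,\dots,\xi_m$, and let $V$ be the state after $m$ observations. Later observations are independent of the first $m$, so
$$
\mathbb E(YX_{\hat g}\mid Z_1,\dots,Z_m)=\sum_ga_g(V)X_g,\qquad a_g(V)=\mathbb E(Y\mathbf 1\{\hat g=g\}\mid V).
$$
We have $\|a(V)\|_1\le1$, and (15) gives $\|a(V)\|_2^2\le2w^k$. There are at most $2^S$ coefficient vectors. For each fixed one, $\sum_ga_gX_g$ is sub-Gaussian with variance proxy $2mw^k$. The maximal inequality gives $\mathbb E(YX_{\hat g})\le2\sqrt{mw^kS}$. Comparison with (16) yields $S\ge0.004\,w^{-k}$, proving the first assertion.

For short observations, take the $\chi_g$ to be distinct nontrivial parities of one uniform string of $\lceil\log_2(|\mathcal G|+1)\rceil$ bits. They are uniform and pairwise independent, so only the maximal inequality changes. Each $\sum_ga_g\chi_{i,g}$ has variance at most $2w^k$ and absolute value at most one. Bernstein's maximal inequality gives $\mathbb E(YX_{\hat g})\le2\sqrt{mw^kS}+S$, and (16) proves the second assertion. □

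### A.4 Proof of Theorem 3.4

*Step 1: the model.* Put $\mathcal V=\{\pm1\}^D$ and
$$
N=2^D,\quad m=\Big\lceil\frac n{k-1}\Big\rceil,\quad s^2=\frac N{20m},\quad a=\frac sN,\quad \vartheta_j=\Big(\frac a{40D}\Big)^j.
$$
Then $Ds^2\le1$ and $ns^2/N\ge k/50$. Fix $v_1\in\mathcal V$. The laws are indexed by paths $v_2,\dots,v_{k+1}\in\mathcal V$.

An observation has $k$ independent layers $(V_j,\xi_j)\in\mathcal V^2$. The index $V_j$ is uniform. Given $V_j$, the coordinates of $\xi_j$ are independent, with mean vector $sv_{j+1}$ if $V_j=v_j$ and zero otherwise. Let $W_j(v)=\xi_j\mathbf 1\{V_j=v\}$, so that $\mathbb EW_j(v_j)=av_{j+1}$.

For $\theta=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^D$, and $\omega$ as in Section A.3, use the loss
$$
\sum_{j=1}^k\vartheta_j\omega(x_j/\vartheta_j)-\langle W_1(v_1),x_1\rangle
+\sum_{j=2}^k\max_{v\in\mathcal V}\Big\{\frac a4\langle v,x_{j-1}\rangle-\langle W_j(v),x_j\rangle\Big\}.
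$$
It is convex, and its score coordinates are bounded by $4$.

*Step 2: the batch estimator.* Let $\mu_j$ be either the expectation or the sample mean of $W_j(v_j)$. Suppose $\|\mu_j-av_{j+1}\|_\infty\le a/2$ for all $j$, and set
$$
x_j=\vartheta_j\Big(\mu_j-\frac a4v_{j+1}\mathbf 1\{j<k\}\Big). \tag{17}
$$
The coordinates of $x_j$ have signs $v_{j+1}$ and magnitudes in $[a\vartheta_j/4,\,3a\vartheta_j/2]$. In the $j$th maximum, piece $v_j$ leads in the first term by at least $a^2\vartheta_{j-1}/8=5aD\vartheta_j$. The second terms differ by at most $3aD\vartheta_j$. Thus $v_j$ is the only active piece, for every observation.

Near (17), each loss is quadratic with Hessian $\mathrm A=\operatorname{diag}(\vartheta_j^{-1}\mathrm I_D)$. The averaged gradient vanishes at (17), so this point is the unique minimizer. Subtracting its population version from its sample version gives the identity in (a).

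Each coordinate of $W_j(v_j)$ has variance at most $1/N$. Bernstein's inequality bounds the failure probability of the condition on the sample means by $2d\exp\{-ns^2/(11N)\}\le2d\exp(-k/550)$. This proves (a). Moreover,
$$
\theta_{\star,d}=\vartheta_ka\,(v_{k+1})_D,\qquad n\theta_{\star,d}^2/\Sigma_{dd}\ge ns^2/N\ge k/50. \tag{18}
$$

*Step 3: removing the signal one layer at a time.* Draw the path uniformly, and divide the stream into $k-1$ blocks of length at most $m$. Call a layer *null* in a block if all its signs there are uniform and independent of the path. For $t=1,\dots,k-1$, make layers $j=t+1,\dots,k$ of block $t$ null, in that order. We claim that each replacement changes the joint law of the path and the output by at most $\sqrt S\,N^{-1/8}$ in total variation.

Within a block, consider the likelihood ratio of a layer with signal at index $v$ relative to a null layer. Given the indices, its null second moment is $K_v=(1+s^2)^{Dn_v}$, where $n_v$ counts the occurrences of $v$. Consequently,
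$$
\mathbb EK_v\le\Big[1+\frac{(1+s^2)^D-1}N\Big]^m\le e^{D/10}=:K. \tag{19}
$$

For replacement $(t,j)$, let $\mathcal H$ contain the seed, the path except $v_j$, all earlier blocks, and everything in block $t$ except the signs of layer $j$. The law of $(\mathcal H,v_j)$ is the same before and after the replacement. Let $\pi$ be the conditional law of $v_j$ given $\mathcal H$.

The value $v_j$ affects only layers $j-1$ and $j$, and both are already null in all earlier blocks. If $j>t+1$, layer $j-1$ is also null in block $t$, so $\pi$ is uniform. If $j=t+1$, then $\pi(v)$ is proportional to the likelihood ratio $\Lambda'_v$ of layer $t$ in block $t$ when $v_{t+1}=v$. Writing $\mathbb E_0$ for null expectation, (19) gives
$$
\mathbb E\max_v\pi(v)=\frac1N\mathbb E_0\max_v\Lambda'_v\le\frac1N\Big(\sum_v\mathbb E_0\Lambda_v'^2\Big)^{1/2}\le\sqrt{K/N}.
$$
In either case, $\mathbb E\sum_v\pi(v)^2\le\sqrt{K/N}$.

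*Step 4: the state retains little about the relevant index.* Fix $\mathcal H$. Let $X_v$ collect the signs of layer $j$ in block $t$ whose index is $v$, and let $M$ be the state after that block. Under the null, the $X_v$ are independent. Their mutual informations $I_v=I(M;X_v)$, measured in nats, therefore sum to at most $S$.

If $v_j=v$, the likelihood ratio $\Lambda_v$ depends only on $X_v$. For any set $E$ of states, Cauchy–Schwarz and Pinsker's inequality give
$$
|\mathbb P_v(M\in E)-\mathbb P_0(M\in E)|=\big|\operatorname{Cov}_0\{\Lambda_v,\mathbb P_0(M\in E\mid X_v)\}\big|\le\sqrt{K_vI_v}.
$$
Given the path, later blocks have the same law in both experiments. Also, $K_v$ is independent of $\pi$. The total variation change is thus at most
$$
\mathbb E\sum_v\pi(v)\sqrt{K_vI_v}\le\sqrt S\Big\{\mathbb E\sum_v\pi(v)^2K_v\Big\}^{1/2}\le\sqrt S\,K^{3/4}N^{-1/4}\le\sqrt S\,N^{-1/8},
$$
as claimed.

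There are at most $k^2$ replacements, so their total effect is at most $0.01$. After them, layer $k$ is null throughout, and $v_{k+1}$ is independent of the output. Hence $\mathbb P(\tilde\theta_d\theta_{\star,d}\le0)\ge0.49$ in the original experiment, and therefore for some fixed path. Equation (18) proves (b). □

### A.5 Proof of Theorem 3.5

*Step 1: a deterministic inclusion.* The check loss is $\|X\|$-Lipschitz, and $|\mathcal S_n|=O\{(\log n)^{2d}\}=o(L)$. With probability tending to one, uniformly over the conditional law of $Y$, Assumption 3.1 holds and all runs succeed. We may also assume that $\mathrm Q_n$ is positive definite and $\|\mathrm Q_n\|\le2\|\mathrm Q\|$.

On this event there are $x_s\in\Theta$ and $e_s$ with
$$
\|x_s-\theta_s\|\le2^{-L}R,\qquad \|e_s\|\le\frac1{\log n},\qquad \frac{s+e_s}{\sqrt n}\in\partial F_n(x_s)+N_\Theta(x_s).
$$
Let $E_n$ be the ellipsoid with support function $q_n$. Suppose $\theta\in\Theta$ admits $g\in\partial F_n(\theta)+N_\Theta(\theta)$ with $\sqrt n g\in E_n$. Monotonicity gives
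$$
\langle s,\theta-x_s\rangle\le\langle\sqrt ng-e_s,\theta-x_s\rangle\le q_n(\theta-x_s)+\|\theta-x_s\|/\log n.
$$
For large $n$, replacing $x_s$ by $\theta_s$ costs less than $1/n$. Every such $\theta$ therefore belongs to $\mathcal C_n$.

*Step 2: coverage.* By randomizing at ties, choose indicators $I_i$ between $\mathbf 1(Y_i<X_i^{\mathsf T}\theta_\star)$ and $\mathbf 1(Y_i\le X_i^{\mathsf T}\theta_\star)$ that are independent Bernoulli$(\tau)$ variables given the regressors. Then $\bar g=n^{-1}\sum_iX_i(I_i-\tau)$ belongs to $\partial F_n(\theta_\star)$. The joint law of $(\bar g,\mathrm Q_n)$ depends only on the law of $X$. The central limit theorem gives $\mathbb P(\sqrt n\bar g\in E_n)\to1-\gamma$, and Step 1 proves uniform coverage.

*Step 3: the regular case.* For fixed $u$,
$$
n\{F_n(\theta_\star+u/\sqrt n)-F_n(\theta_\star)\}=\langle\sqrt n\bar g,u\rangle+\tfrac12u^{\mathsf T}\mathrm Au+o_p(1).
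$$
Indeed, differentiability gives the limiting mean after the linear term is subtracted. The variance vanishes by dominated convergence and the no-atom condition.

Pointwise convergence in probability of finite convex functions to a finite limit is uniform on compact sets (Hjort & Pollard, 1993). By convexity, any minimizer $x(s)$ of $F_n-\langle s,\cdot\rangle/\sqrt n$ on $\Theta$ therefore satisfies
$$
\sqrt n\{x(s)-\hat\theta_n\}=\mathrm A^{-1}s+o_p(1), \tag{20}
$$
uniformly over bounded $s$. The same expansion holds for $\theta_s$.

Let $E$ and $q$ be the limits of $E_n$ and $q_n$. The ellipsoid in the theorem is $\mathrm A^{-1}E$. Step 1 puts $x(s)$ in $\mathcal C_n$ for every $s\in E_n$, so (20) gives the inner approximation.

For the outer approximation, fix $\eta>0$, and consider $u=\sqrt n(\theta-\hat\theta_n)$ at distance at least $\eta$ from $(1+\eta)\mathrm A^{-1}E$. Let $u_0=\mathrm A^{-1}s_0$ be its projection onto this set in the $\mathrm A$ inner product. The projection inequality says that
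$$
\langle s_0,u-u_0\rangle=(1+\eta)q(u-u_0).
$$
Take the point of $\mathcal S_n$ nearest to $s_0$. By (20), its inequality in (6), multiplied by $\sqrt n$, is violated by at least
$$
\eta\,q(u-u_0)-o_p(1)(1+\|u-u_0\|),
$$
uniformly over these $u$. Since $q$ is a norm and $\|u-u_0\|\ge\eta$, all such points are excluded with probability tending to one. Letting $\eta\downarrow0$ completes the proof. □
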